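# PatchPainter: Approximating the Optimal Defense against Adversarial Patches with an Inpainting Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Masking defenses such as PatchCleanser certify an image against adversarial patches when a base classifier labels it correctly under every pair of masks. This does not tell us how the certified accuracy compares with the best defense for the data. We study that question for arbitrary distributions of images over a finite alphabet, using the $n$ possible patch regions as masks. We first observe that double masking is lossless: some base classifier certifies the best robust accuracy of any deterministic defense. Our main result, PatchPainter, builds a base classifier from an *inpainting oracle*, which samples a labeled completion of a masked image. With $k$ classes and an exact oracle, its expected certified error is at most $(2-2/k+\varepsilon)\,\mathrm{OPT}+\delta$, where $\mathrm{OPT}$ is the least robust error of any defense. It makes $(n\log(2k)/\delta)^{O(1/\varepsilon)}$ oracle calls and tolerates an average oracle error that is inverse polynomial in this number. Over large alphabets, we prove two matching lower bounds. As $n$ grows, no ratio below $2-2/k$ can be certified with a number of calls that is independent of the alphabet. For two classes, $\delta=\varepsilon$, and $n\ge\mathrm{poly}(1/\varepsilon)$, every defense with our guarantee needs $n^{\Omega(1/\varepsilon)}$ calls. The results are theoretical, and our polynomial is too large for deployment.

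## 1 Introduction

A patch attacker overwrites one region of an image to change a classifier's prediction [4]. Certified defenses [5, 12, 16] prove, image by image, that no such attack succeeds. PatchCleanser, by Xiang, Mahloujifar, and Mittal [17], does so for any architecture. Its certificate asks the base classifier to be correct under every pair of masks.

**Limitation of prior works: no comparison with the best defense.** When an image is not certified, the cause may be the data, the masking approach, or the base classifier. Xiang et al. train with random masks and leave better ways of obtaining mask-invariant classifiers to future work. Random-mask training can fail even with unlimited data and capacity: it can certify a $2/(n(n-1))$ fraction of the images when a trivial defense is robust on all the others (Proposition 1). Ahmadi et al. [1] compete with the best two-mask error in a hypothesis class of bounded VC dimension, given an empirical risk minimizer for that class. We want to compete with every defense.

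**Limitation of prior works: optimal defenses need an explicit conflict graph.** Optimal robust classification is a covering problem on the graph of inputs that an attacker can make identical [3, 7, 8]. Known algorithms read this graph in full or explore it at a cost that grows with its degree [7, 8, 9]. For an image distribution, the degree can be exponential in the patch area, and the vertex weights are unknown.

**PatchPainter: robustness from inpainting.** We reduce robust classification to a task with no adversary in it: completing masked *clean* images. The key question is: *how can one decide which clean images to protect, given only random completions?* We let a simulated attacker choose masks and a simulated defender assign scores to masked images. The state of this game is too large to store, but we can draw exact samples from it by alternately masking and inpainting. Rounding the defender's average score gives a base classifier, which we pass to the unmodified double-masking algorithm. The inpainter may behave arbitrarily on inputs that no clean image can produce.

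**Evaluation: matching lower bounds.** We evaluate the defense by proving limits on all competitors with the same oracle. Our contributions are as follows.

- We observe that double masking loses nothing against deterministic defenses when the masks are the patch regions (Theorem 1).
- Given a sufficiently accurate inpainter, we obtain expected certified error $(2-2/k+\varepsilon)\mathrm{OPT}+\delta$ for every distribution, at polynomial cost for each fixed $\varepsilon$ (Theorem 2). For two classes, the ratio is $1+\varepsilon$. At an additive cost proportional to its clean error, any ordinary classifier can supply the labels (Corollary 1).
- We prove that, over large alphabets and for large $n$, the ratio $2-2/k$ is optimal for certified defenses (Theorem 3), and an exponent of order $1/\varepsilon$ is necessary for two classes (Theorem 4).

## 2 Problem Formulation

In this section, we define the classification model, the threat model, and the defense objective.

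### 2.1 Image Classification Model

An image $x$ assigns a value in a finite alphabet $\Sigma$ to each position of a finite set. Labeled images $(x,y)$, with $y\in[k]$ and $k\ge2$, follow a distribution $P$. We write $x\ominus E$ for $x$ with the positions in $E$ replaced by a null symbol. Thus a masked image shows where its mask is.

**Inpainter.** An *inpainter* is a randomized oracle that maps a masked image to a labeled image. It is *exact* if, on every masked image $z$ of positive probability, it samples $(x,y)\sim P$ conditioned on $x\ominus E=z$. Different calls use independent randomness. The inpainter is the defender's only access to $P$.

### 2.2 Threat Model

Let $\mathcal R$ be any family of $n$ regions. The attacker may replace $x$ by any image in the set $\mathcal A(x)$ of images that agree with $x$ outside some $r\in\mathcal R$. For a possibly randomized defense $\mathbb D$, let

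$$e_{\mathbb D}(x,y)=\max_{x'\in\mathcal A(x)}\Pr[\mathbb D(x')\ne y].$$

The *robust error* of $\mathbb D$ is $\mathbb E_P\,e_{\mathbb D}$. We write $\mathrm{OPT}$ for its minimum over all defenses, and $\mathrm{OPT}_{\det}\ge\mathrm{OPT}$ for its minimum over deterministic ones. These competitors may know $P$, use unlimited computation, and provide no certificate.

### 2.3 Defense Objective

**Certifiable robustness.** Let $\mathcal E=\{r\cup r':r,r'\in\mathcal R\}$. A deterministic base classifier $\mathbb F$ has *two-mask correctness* on $(x,y)$ if $\mathbb F(x\ominus E)=y$ for all $E\in\mathcal E$.

**Fact 1** ([17, Theorem 1]). *If $\mathbb F$ has two-mask correctness on $(x,y)$, then double masking returns $y$ on every $x'\in\mathcal A(x)$, using $O(n^2)$ evaluations of $\mathbb F$.*

To see why recovery is possible, call $r$ unanimous if $\mathbb F(x'\ominus(r\cup r'))$ is the same for all $r'$. The attacked region is unanimous for $y$, and any other unanimous region shares a prediction with it.

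The *certified error* $\mathrm{cert}(\mathbb F)$ is the probability under $P$ that two-mask correctness fails. We aim to make it comparable to $\mathrm{OPT}$.

**No secrets.** Our base classifier depends on a random *seed*. The seed fixes its coins and, for every $z$ and $i$, the answer to the $i$-th inpainter call on $z$ within an evaluation. Once the seed is drawn, $\mathbb F$ is deterministic. Fact 1 then applies even if the attacker knows the seed.

**Tolerance to inpainting errors.** The *error* $\beta$ of an inpainter is the maximum over $E\in\mathcal E$ of the expected total variation (TV) distance between its output on $x\ominus E$ and an exact output. The expectation is over clean $x$.

## 3 PatchPainter Design

We relate masking to the optimal defense in Section 3.1. We define the reweighting game in Section 3.2 and sample from it in Section 3.3. Section 3.4 gives the complete defense and the main theorem.

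**Table 1: Main notation.**

| Notation | Description | Notation | Description |
|---|---|---|---|
| $u$ | Labeled clean image | $q_t(a\mid u)$ | Attacker's strategy |
| $a$ | Slot (mask and label bit) | $\pi_t$ | Reweighted data |
| $z(u,a)$ | View | $w_t(z)$ | Defender's state |
| $s(u,a)$ | Correct sign | $g_t(z)$ | Defender's score |

### 3.1 Double Masking Is Lossless

**Lemma 1.** *If $x_1\ominus E=x_2\ominus E$ for some $E\in\mathcal E$ and $y_1\ne y_2$, then $e_{\mathbb D}(x_1,y_1)+e_{\mathbb D}(x_2,y_2)\ge1$ for every defense $\mathbb D$.*

*Proof.* Write $E=r\cup r'$. Let $x'$ equal $x_2$ on $r$ and $x_1$ elsewhere. It differs from $x_1$ only in $r$ and from $x_2$ only in $r'$. The probabilities of $y_1$ and $y_2$ under $\mathbb D(x')$ sum to at most one. ∎

**Theorem 1.** *For every $P$ and $\mathcal R$, $\min_{\mathbb F}\mathrm{cert}(\mathbb F)=\mathrm{OPT}_{\det}$.*

*Proof.* Fact 1 gives "$\ge$". Conversely, take an optimal deterministic $\mathbb D$ and consider the labeled images with $e_{\mathbb D}=0$. By Lemma 1, those that share a two-masked image share a label. Let $\mathbb F$ output that label. ∎

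The proof gives no way to evaluate this $\mathbb F$. We therefore work with a relaxation.

**Slots and views.** Encode the labels by distinct strings of $\lceil\log_2k\rceil$ signs, and let $y[j]$ be the $j$-th sign of $y$. A *slot* is a pair $a=(E,j)$ with $E\in\mathcal E$. There are $m\le n^2\lceil\log_2k\rceil$ slots. For $u=(x,y)$ in the support of $P$, define

$$z(u,a)=(x\ominus E,\,j),\qquad s(u,a)=y[j].$$

We call $z(u,a)$ a *view*. A view determines its slot. A *score* $g$ maps views to $[-1,1]$, and its losses are

$$\ell_g(u,a)=\frac{1-s(u,a)\,g(z(u,a))}2,\qquad \ell_g(u)=\max_a\ell_g(u,a).$$

**Lemma 2.** *Some score $g^*$ satisfies $\mathbb E\,\ell_{g^*}(u)\le\mathrm{OPT}$.*

*Proof.* Let $\mathbb D$ be optimal. Let $e^+(z)$ be the least $e_{\mathbb D}(u)$ among the $u$ that have view $z$ with sign $+1$, or $1$ if there are none. Put $g^*=1-2e^+$. If $u$ has sign $+1$ at $z$, its loss there is $e^+(z)\le e_{\mathbb D}(u)$. If it has sign $-1$, its loss is $1-e^+(z)\le e_{\mathbb D}(u)$ by Lemma 1. ∎

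### 3.2 The Reweighting Game

Until the last step of Section 3.4, assume $0<\varepsilon,\delta\le1/16$. Set

$$\tau=\frac{65\ln(m/\delta)}{\varepsilon},\qquad T=\lceil\tau e^{13\tau}/\delta\rceil,\qquad h=\tau/T .$$

The game has $T$ steps of size $h$. Note that $\tau>2000$ and $h\le\delta e^{-13\tau}$.

**State.** For each $u$, the attacker has a distribution $q_t(\cdot\mid u)$ over the slots and an idle action $0$. Initially the idle action has probability $1-\delta$ and each slot has probability $\delta/m$. For slots $a$, put $\pi_t(u,a)=P(u)q_t(a\mid u)$. Let $\pi_t(z)$ be the total weight of the pairs with view $z$, and let $\pi_t(\cdot\mid z)$ be their conditional distribution. We have $\sum_z\pi_t(z)\le1$.

The defender keeps a number $w_t(z)$ for each view, with $w_{-1}=w_0=0$. Its score is $g_t=(3w_t-w_t^3)/2$. This is the mean of the majority of three independent signs of mean $w_t$.

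**Attacker's update.** The idle action has gain $G_t(u,0)=0$. A slot with view $z=z(u,a)$ has gain

$$G_t(u,a)=\ell_{g_t}(u,a)-\frac34\,w_t(z)\,\frac{w_t(z)-w_{t-1}(z)}h. \tag{1}$$

Let $\bar G_t(u)$ be the mean gain under $q_t(\cdot\mid u)$. For all actions, set

$$\Delta_t(u,a)=\frac{G_t(u,a)-\bar G_t(u)}{64},\qquad q_{t+1}(a\mid u)=q_t(a\mid u)\,(1+h\Delta_t(u,a)). \tag{2}$$

**Defender's update.** Let $b_t(z)$ and $\lambda_t(z)$ be the means of $s$ and $\Delta_t$ under $\pi_t(\cdot\mid z)$. Then $\pi_{t+1}(z)=(1+h\lambda_t(z))\pi_t(z)$. At each view, set

$$v_t=\frac{(1-w_t^2)\,b_t-\lambda_tw_t}{1+w_t^2},\qquad w_{t+1}=w_t+h(1-w_t^2)\,v_t. \tag{3}$$

The second term of (1) equals the regret that the defender incurs by moving. For any fixed action of the attacker, it telescopes to a constant. This is why a total time proportional to $1/\varepsilon$ is enough.

**Lemma 3.** *The average score $\bar g=\frac1T\sum_{t<T}g_t$ satisfies $\mathbb E\,(\ell_{\bar g}(u)-\varepsilon)_+\le\mathrm{OPT}+\delta$.*

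*Proof.* Let $\Gamma(u)=h\sum_{t<T}\bar G_t(u)$ and $\alpha(u)=1-q_T(0\mid u)$. We prove three claims. All constants hidden by $O(\cdot)$ in this proof are absolute and below $10^3$.

**Claim 1.** *For all $t$, $|\Delta_t|\le1/4$, $|v_t|\le9/8$, and $1-w_t^2\ge e^{-4ht}$.*

We use induction. If $|w_t|<1$ and $|w_t-w_{t-1}|\le9h/8$, then $|G_t|\le2$. Hence $|\Delta_t|,|\lambda_t|\le1/4$ and $|v_t|\le9/8$. Moreover,

$$1-w_{t+1}^2=(1-w_t^2)\big(1-2hw_tv_t-h^2(1-w_t^2)v_t^2\big)\ge e^{-4h}(1-w_t^2).$$

In particular, each $q_t(\cdot\mid u)$ is a positive probability vector.

**Claim 2.** *For every $u$, $\ \Gamma(u)-\alpha(u)/8\ge\tau(\ell_{\bar g}(u)-\varepsilon)_+-128\delta-O(\tau h)$.*

Take logarithms in (2) and use $\ln(1+c)\ge c-c^2$ for $|c|\le1/2$. For every action $a$,

$$\Gamma(u)\ge h\sum_{t<T}G_t(u,a)+64\ln\frac{q_0(a\mid u)}{q_T(a\mid u)}-4\tau h. \tag{4}$$

For $a=0$, the right side is at least $-128\delta+64\alpha(u)-4\tau h$. For a slot, we have

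$$\sum_{t<T}w_t(w_t-w_{t-1})=\tfrac12w_{T-1}^2+\tfrac12\sum_{t<T}(w_t-w_{t-1})^2\le\tfrac12+O(\tau h).$$

So (4) gives $\Gamma(u)\ge\tau\ell_{\bar g}(u,a)-3/8-64\ln(m/\delta)-O(\tau h)$. Since $\alpha\le1$ and $1/2+64\ln(m/\delta)\le\varepsilon\tau$, the two cases prove the claim.

**Claim 3.** *$\mathbb E[\Gamma(u)-\alpha(u)/8]\le\tau\,\mathrm{OPT}+O(\tau he^{12\tau})$.*

Comparing (1) with the score $g^*$ of Lemma 2 gives

$$\mathbb E\,\Gamma=h\sum_{t<T}\sum_{u,a}\pi_t(u,a)\,\ell_{g^*}(u,a)+\frac12\sum_z\mathrm{Reg}(z),$$

where, with all quantities evaluated at $z$,

$$\mathrm{Reg}(z)=\sum_{t<T}h\pi_tb_t(g^*-g_t)-\frac32\sum_{t<T}\pi_tw_t(w_t-w_{t-1}).$$

The first term of $\mathbb E\,\Gamma$ is at most $\tau\,\mathrm{OPT}$.

To bound $\mathrm{Reg}(z)$, let $U(w)=w/(1-w^2)$ and $X_t=\pi_tU(w_t)$. Since $U'(w)=(1+w^2)/(1-w^2)^2$, equation (3) says that

$$U'(w_t)(w_{t+1}-w_t)=h\big(b_t-\lambda_tU(w_t)\big).$$

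By Claim 1, $|U|\le e^{4\tau}$ and $|U''|\le8e^{12\tau}$ between $w_t$ and $w_{t+1}$. Taylor's theorem and $\pi_{t+1}=(1+h\lambda_t)\pi_t$ give

$$X_{t+1}-X_t=h\pi_tb_t+O(h^2e^{12\tau})\,\pi_t.$$

Since $X_0=0$, summation by parts gives

$$\sum_{t<T}(X_{t+1}-X_t)(g^*-g_t)=X_T(g^*-g_T)+\sum_{t=1}^TX_t(g_t-g_{t-1}).$$

The derivative of $(3w-w^3)/2$ is $\frac32(1-w^2)$, so

$$X_t(g_t-g_{t-1})=\tfrac32\pi_tw_t(w_t-w_{t-1})+O(h^2e^{4\tau})\,\pi_t.$$

These terms cancel the second sum in $\mathrm{Reg}(z)$, except for the term $t=T$, which is $O(h)\pi_T$. Finally, $X_T$ and $g_T$ have the same sign. With $w=|w_T|$,

$$X_T(g^*-g_T)\le|X_T|(1-|g_T|)=\pi_T\,\frac{w(1-w)(2+w)}{2(1+w)}\le\frac{\pi_T}4.$$

We sum over $z$, using $\sum_z\pi_t(z)\le1$ for the error terms and $\sum_z\pi_T(z)=\mathbb E\,\alpha$. This proves the claim.

Claims 2 and 3 bound the expectation in the lemma by $\mathrm{OPT}+128\delta/\tau+O(\delta e^{-\tau})\le\mathrm{OPT}+\delta$. ∎

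### 3.3 Exact Sampling from the Game

We now sample from the state without computing it. Each sampler for step $t+1$ usually returns a sample from step $t$ unchanged. It does extra work only with probability $O(h)$.

**Algorithm 1: Samplers.** Every call uses fresh randomness.

```
Coin_0(z):    return a uniform sign
Choice_0(u):  return a sample of q_0(.|u)
Scene_0(z):   u <- inpainter(masked image of z); return (u, slot of z)

Gain_t(u,a):  if a = 0, return 0;  otherwise z <- z(u,a)
              C1,...,C4 <- Coin_t(z)
              G <- (1 - s(u,a)*majority(C1,C2,C3))/2
              if t = 0, return G
              C5,C6 <- Coin_{t-1}(z)
              return G - (3/4)*C4*(1 - C5*C6)*Drift_{t-1}(z)

Duel_t(u,a):  a' <- Choice_t(u)
              return D = (Gain_t(u,a) - Gain_t(u,a'))/16, and a'

Drift_t(z):   (u,a) <- Scene_t(z);  C1,C2,C3 <- Coin_t(z)
              with prob. 1/4, take D from Duel_t(u,a); otherwise D <- 0
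              J <- 3/2;  draw i >= 0 with prob. 2^(-i-1)
              repeat i times: negate J if three calls of Coin_t(z) agree
              return J*((1 - C1*C2)*s(u,a) - D*C3)

Coin_{t+1}(z):   C <- Coin_t(z)
                 with prob. 9h: if a new Coin_t(z) differs from C,
                     return a random sign of mean (2/9)*Drift_t(z)
                 return C

Choice_{t+1}(u): a <- Choice_t(u)
                 with prob. h/4: (D,a') <- Duel_t(u,a),
                     and set a <- a' with prob. (1-D)/2
                 return a

Scene_{t+1}(z):  (u,a) <- Scene_t(z)
                 with prob. 2h/(4+h): take D from Duel_t(u,a),
                     and restart with prob. (1-D)/2
                 return (u,a)
```

**Lemma 4.** *With an exact inpainter, all routines terminate almost surely. $\mathrm{Coin}_t(z)$ is a sign of mean $w_t(z)$, $\mathrm{Choice}_t(u)$ has law $q_t(\cdot\mid u)$, and $\mathrm{Scene}_t(z)$ has law $\pi_t(\cdot\mid z)$.*

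*Proof.* We always have $|\mathrm{Drift}|\le9/2$, $|\mathrm{Gain}|\le8$, and $|D|\le1$, by induction on the calls. So all the probabilities are valid.

The statement holds at $t=0$ because $q_0(a\mid u)$ does not depend on $u$. Assume that it holds up to step $t$, and that $\mathrm{Drift}_{t-1}$ has mean $v_{t-1}$ if $t\ge1$. By (1) and (3), $\mathrm{Gain}_t$ has mean $G_t$. Hence the value $D$ of $\mathrm{Duel}_t(u,a)$ has mean $4\Delta_t(u,a)$.

Three coins of mean $w$ agree with probability $(1+3w^2)/4$. Therefore

$$\mathbb E J=\frac32\sum_{i\ge0}2^{-i-1}\Big(\frac{1-3w_t^2}2\Big)^i=\frac1{1+w_t^2},$$

and $\mathrm{Drift}_t$ has mean $v_t$. It remains to check the three samplers at step $t+1$.

1. Two coins differ with probability $(1-w_t^2)/2$, and the first is then unbiased. So $\mathrm{Coin}_{t+1}$ has mean $w_t+h(1-w_t^2)v_t$.
2. In $\mathrm{Choice}_{t+1}$, action $a$ loses probability $\frac h8q_t(a\mid u)(1-4\Delta_t(u,a))$ by being replaced. It gains $\frac h8q_t(a\mid u)(1+4\Delta_t(u,a))$ as the replacement. The result is (2).
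3. A trial of $\mathrm{Scene}_{t+1}$ accepts $(u,a)$ with probability $\frac4{4+h}(1+h\Delta_t(u,a))$. This is rejection sampling from $\pi_{t+1}(\cdot\mid z)$. The expected number of trials is at most $1+h$. ∎

The next lemma controls both the cost and the effect of inpainting errors. Give each possible call of $\mathrm{Coin}_0$, $\mathrm{Choice}_0$, or $\mathrm{Scene}_0$ an arbitrary nonnegative *price*. The price of any other call is the total price of the step-0 calls that it generates. Let $C_t$ be the maximum, over $t'\le t$, of

$$\sum_z\pi_{t'}(z)\,\mathbb E\,\mathrm{price}(\mathrm{Coin}_{t'}(z)),\quad \sum_z\pi_{t'}(z)\,\mathbb E\,\mathrm{price}(\mathrm{Scene}_{t'}(z)),\quad \sum_uP(u)\,\mathbb E\,\mathrm{price}(\mathrm{Choice}_{t'}(u)).$$

**Lemma 5.** *With an exact inpainter, for $t\le T$ and $u\sim P$,*

$$\sum_a\mathbb E\,\mathrm{price}\big(\mathrm{Coin}_t(z(u,a))\big)\le(m/\delta)\,e^{211\tau}\,C_0.$$

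*Proof.* Let $c_t^{\rm gain}$ and $c_t^{\rm duel}$ be the expected prices of those routines for $u\sim P$ and $a\sim q_t(\cdot\mid u)$. Let $c_t^{\rm drift}$ be the expected price of $\mathrm{Drift}_t(z)$, summed with weights $\pi_t(z)$, and put $c_{-1}^{\rm drift}=0$. Lemma 4 gives the law of the argument of each subcall. Using $\pi_t\le(1+h)\pi_{t-1}$, we obtain

$$c_t^{\rm duel}\le C_t+2c_t^{\rm gain},\qquad c_t^{\rm drift}\le7C_t+\tfrac14c_t^{\rm duel},\qquad c_t^{\rm gain}\le4C_t+(1+h)(2C_t+c_{t-1}^{\rm drift}).$$

Thus $c_t^{\rm drift}\le10.3\,C_t+0.51\,c_{t-1}^{\rm drift}$. By induction, $c_t^{\rm drift}\le22C_t$, and then $c_t^{\rm duel}\le60C_t$.

At step $t+1$, the weighted prices of Coin, Choice, and Scene are therefore at most

$$(1+h)(1+207h)C_t,\qquad(1+15h)C_t,\qquad(1+h)^2(1+30h)C_t.$$

The last bound uses Wald's identity for the trials. Hence $C_t\le e^{210ht}C_0$.

A clean image has view $z$ with probability $(m/\delta)\pi_0(z)$. By Claim 1, this is at most $(m/\delta)e^\tau\pi_t(z)$, which finishes the proof. ∎

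### 3.4 Robustness Certification for the End-to-End Defense

Let $S=\lceil2\varepsilon^{-2}\ln(2m/\delta)\rceil$, $H=3S(m/\delta)e^{211\tau}$, and $\Theta=1-3\varepsilon$. The seed contains a uniform label $y_0$ and an independent uniform threshold $\theta\in(0,\Theta)$. All evaluations share them.

**Algorithm 2: The PatchPainter base classifier $\mathbb F$.** The input is a masked image.

1. For each bit $j$, let $z$ be the corresponding view. Let $\hat g_j$ be the average of $S$ independent signs. Each sign is the majority of three calls of $\mathrm{Coin}_t(z)$ at one uniform $t\in\{0,\dots,T-1\}$.
2. Return the label whose $j$-th sign is $\mathrm{sign}(\hat g_j+\theta\,y_0[j])$ for all $j$, or $y_0$ if there is none.
3. Abort and return $y_0$ if the number of routine calls ever exceeds $5TH/\delta$.

The complete defense runs double masking with $\mathbb F$ and certifies an image by checking two-mask correctness.

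**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon,\delta\le1/2$ and $Q=(n\log_2(2k)/\delta)^{c/\varepsilon}$. Run Algorithm 2 with parameters $\varepsilon/8$ and $\delta/8$. Each evaluation of $\mathbb F$ makes at most $Q$ routine calls, and hence at most $Q$ inpainter calls. For every $P$, every $\mathcal R$, and every inpainter of error $\beta$,*

$$\mathbb E_{\rm seed}\,\mathrm{cert}(\mathbb F)\le\Big(2-\frac2k+\varepsilon\Big)\mathrm{OPT}+\delta+Q\beta.$$

*Proof.* We analyze parameters $\varepsilon,\delta\le1/16$ and rescale at the end. First suppose that the inpainter is exact and that step 3 is absent. Draw $u=(x,y)\sim P$ and evaluate $\mathbb F$ on all its two-masked images.

*Estimation.* By Lemma 4, each sign in step 1 has mean $\bar g(z)$. By Hoeffding's inequality and a union bound, all $m$ estimates are within $\varepsilon$ of their means except with probability $\delta$. This needs no independence between evaluations.

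*Rounding.* Put $\rho=(\ell_{\bar g}(u)-\varepsilon)_+/\Theta$. When the estimates are accurate, every slot has

$$y[j]\,\hat g_j\ge1-2\ell_{\bar g}(u)-\varepsilon\ge\Theta(1-2\rho).$$

Two-mask correctness then holds if $y_0\ne y$ and $\theta<\Theta(1-2\rho)$. It also holds if $y_0=y$ and $\theta>\Theta(2\rho-1)$. The remaining choices of $(y_0,\theta)$ have probability at most

$$\Big(1-\frac1k\Big)\min(1,2\rho)+\frac1k(2\rho-1)_+\le\Big(2-\frac2k\Big)\rho.$$

By Lemma 3, $\mathbb E\rho\le(1+4\varepsilon)(\mathrm{OPT}+\delta)$.

*Aborts.* Give every step-0 call price one, so $C_0\le1$. By Lemma 5, the evaluations together make at most $H$ step-0 calls in expectation. Every other call, except an idle Gain, begins a chain of first subcalls that ends at a step-0 call. A chain has length at most $T+2$. It contains at most one Duel, which makes at most two idle Gain calls. So the expected number of all calls is at most $5TH$. By Markov's inequality, step 3 adds at most $\delta$ to the error.

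*Inexact inpainting.* Now price $\mathrm{Scene}_0(z)$ by the TV distance between the actual and exact answers on $z$. Give other step-0 calls price zero, so $C_0\le\beta$. Couple the two inpainters optimally, answer by answer. The probability that the exact run reads an answer on which they differ is at most its expected price. By Lemma 5, this is at most $H\beta$.

The expected certified error is thus at most $(2-2/k+8\varepsilon)\mathrm{OPT}+5\delta+H\beta$. Both $H$ and $5TH/\delta$ are $e^{O(\tau)}=(m/\delta)^{O(1/\varepsilon)}$. Rescaling completes the proof. ∎

**Corollary 1.** *Suppose the inpainter returns unlabeled images and has error $\beta$ for the image marginal of $P$. Let $f$ be any classifier with clean error $\nu$. If $f$ labels the completions, then*

$$\mathbb E_{\rm seed}\,\mathrm{cert}(\mathbb F)\le(2-2/k+\varepsilon)\,\mathrm{OPT}+(3+\varepsilon)\nu+\delta+Q\beta.$$

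*Proof.* Apply Theorem 2 to the law of $(x,f(x))$. It is within TV distance $\nu$ of $P$, so $\mathrm{cert}(\mathbb F)$ and $\mathrm{OPT}$ each change by at most $\nu$. ∎

**Remark: no mask invariance is needed.** The classifier $f$ is never evaluated on a masked image. Only its clean accuracy matters.

## 4 Evaluation: Matching Lower Bounds

In this section, we compare PatchPainter with random-mask training and then with all defenses that use an inpainter.

### 4.1 Setup

Images have $n\ge3$ positions over a large alphabet, and a patch overwrites one position. One can think of a position as an image cell. Competitors may ask the inpainter to complete *any* set of positions. Let $N=\binom n2$.

**Encoding.** A *record* $R=(y,(c_e)_e)$ consists of a label and, for each pair $e$ of positions, a *name* $c_e$ in a finite abelian group $\mathbb G$. We regard $R$ as an element of $\mathbb Z_k\times\mathbb G^N$. Define secrets $s_e=c_e$ for pairs and $s_{\{i\}}=R$ for single positions. Independently for each secret $s_E$, split it into uniform additive shares, one for every position outside $E$. The image $\mathrm{Enc}(R)$ stores these shares and has label $y$. A distribution of records thus defines a distribution $P$.

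**Lemma 6.** *For any values of the secrets, the image masked on $M$ determines $(s_E)_{E\supseteq M}$. Its law depends on no other secret.*

*Proof.* If $E\supseteq M$, all shares of $s_E$ are visible. Otherwise some share is hidden, and the visible ones are independent and uniform. ∎

So masking at most one position reveals the record. Masking a pair $e$ reveals only $c_e$, and masking more reveals nothing. We use the following exact inpainter. With at most one masked position, it reads the record from the query. With a masked pair $e$, it draws a record conditioned on $c_e$. With a larger mask, it draws an unconditioned record. It then fills the hidden shares uniformly subject to their sums. On an impossible name, it returns a fixed answer.

**Proposition 1.** *For every $n\ge3$, there is a two-class distribution with $\mathrm{OPT}_{\det}\le1/N$ on which the classifier that outputs the most probable label given the masked image has certified error $1-1/N$.*

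*Proof.* With probability $1/N$, take a negative record with all names $0$. For each $e$, with probability $(1-1/N)/N$, take a positive record with $c_e=0$ and all other names $1$. Given $c_e=0$, the negative label is more probable. So exactly the positive images fail two-mask correctness. The constant positive defense has robust error $1/N$. ∎

This classifier is the ideal outcome of minimizing error under random masks. Ahmadi et al. [1] show a similar gap for threshold classifiers with abstract perturbations.

**Hidden names.** In the next two constructions, each record has a hidden *kind* at each pair $e$, drawn from a fixed finite set. It also has an independent uniform index in $[K]$ at each pair. The name $c_e$ is the image of (kind, index) under an injection into $\mathbb G$. We choose these injections uniformly at random, one for each pair.

Consider a procedure that starts with at most two records and makes at most $Q$ inpainter calls. Two independently drawn indices at the same pair coincide with probability at most $N(Q+2)^2/K$. For fixed $K$, the probability of querying a valid name that has not yet been seen tends to zero as $|\mathbb G|\to\infty$.

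Taking $K$ and then $\mathbb G$ large, we may therefore work in the following *ideal game* with arbitrarily small TV error, uniformly over procedures. Each drawn record gets fresh random names at all pairs except the conditioned one, and unseen names are treated as impossible.

### 4.2 The Approximation Ratio Is Optimal

A *certification procedure* takes a labeled image, calls the inpainter, and accepts or rejects. Call it *sound* if, for every $P$ and every exact inpainter, it accepts $(x,y)\sim P$ with probability at most $1-\mathrm{OPT}$. Any valid certificate for any defense has this property.

**Theorem 3.** *For all $k\ge2$, $n\ge3$, and $Q$, there is a finite alphabet with the following property. For every sound certification procedure making at most $Q$ calls, there are a distribution with $\mathrm{OPT}_{\det}\le1/2$ and an exact inpainter on which it rejects with probability at least $1-1/k-2/\sqrt n$.*

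*Proof.* Kinds are ordered pairs $(y_1,y_2)\in[k]^2$. A record has a uniform label $y$ and a side $\sigma_e\in\{1,2\}$ at each pair $e$. Its kind at $e$ has $y$ in coordinate $\sigma_e$ and an independent uniform label in the other coordinate. In world I, all the $\sigma_e$ equal one uniform side. In world II, they are independent and uniform.

*The ideal games agree.* In either world, a record conditioned on a name of kind $(y_1,y_2)$ takes its label from a uniform coordinate. At every other pair, its label is joined by a fresh uniform label. The order within a kind is never observed.

*World I has $\mathrm{OPT}_{\det}\le1/2$.* Let the base classifier read the label under one mask and output $y_1$ under two. It has two-mask correctness on all records of side $1$.

*World II has $\mathrm{OPT}\ge1-1/k-1/\sqrt n$.* Fix the injections. Draw independent uniform labels $Y_1,\dots,Y_n$. Give each pair $\{i,j\}$ the kind $(Y_i,Y_j)$ in a random order, with a uniform index. Let $R_i$ have label $Y_i$, use these names at the pairs containing $i$, and draw its other names as in world II. Each $R_i$ has the law of a world II record.

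Form one image $x'$ by sharing the secrets $s_{\{i\}}=R_i$ and the names chosen for the pairs. By Lemma 6, given all the records, $x'\ominus\{i\}$ has the law of $\mathrm{Enc}(R_i)\ominus\{i\}$. We can therefore complete it to $x_i$ with $(x_i,Y_i)\sim P$ and $x'\in\mathcal A(x_i)$.

Let $n_y=|\{i:Y_i=y\}|$. A defense outputs only one label on $x'$. Averaging over $i$, its robust accuracy is at most

$$\frac1n\mathbb E\max_yn_y\le\frac1k+\frac1n\Big(\sum_y\mathrm{Var}\,n_y\Big)^{1/2}\le\frac1k+\frac1{\sqrt n}.$$

By soundness, this also bounds the acceptance probability in world II. Make the total error of the two ideal games at most $1/\sqrt n$. Then some choice of injections in world I proves the theorem. ∎

A guarantee of $c'\,\mathrm{OPT}+\delta$ would give certified error at most $c'/2+\delta$ here. So it cannot hold for all $n$ and $\delta$ when $c'<2-2/k$.

### 4.3 The Exponent Is Optimal

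The next bound also applies to defenses that provide no certificate.

**Theorem 4.** *Let $k=2$, let $L\ge1$ be an integer, and suppose $N\ge(4800L^4)^2$ and $Q+2\le N^{L/2-1}/20$. There is a finite alphabet such that every randomized defense making at most $Q$ calls per image has robust error at least $\mathrm{OPT}_{\det}+1/(40L)$, for some distribution and exact inpainter.*

Take $L=\lfloor1/(80\varepsilon)\rfloor$ for small $\varepsilon$. Robust error $(1+\varepsilon)\mathrm{OPT}+\varepsilon$ then needs $n^{\Omega(1/\varepsilon)}$ calls once $n$ exceeds a constant times $\varepsilon^{-4}$. In that range, Theorem 2 shows that the answer is $n^{\Theta(1/\varepsilon)}$.

**Layered types.** We adapt the layered construction of Behnezhad, Roghani, and Rubinstein [2]. Put $\gamma=1/(8L^2)$ and $\kappa=100L^2/N$, so $6\kappa/\gamma\le N^{-1/2}$. The types are $A_0,\dots,A_L$ and $B_1,\dots,B_L$, and the subscript is the *level*. Their masses are $\mu(A_i)=2L-i$ and $\mu(B_i)=2L-i+1$. Define symmetric weights $W$ as follows, with all other weights zero.

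1. For a type $t$ of level $j$ and $1\le i<j$, set $W(t,B_i)=\gamma\mu(t)$. The exception is $W(B_{i+1},B_i)=(\gamma-\kappa)\mu(B_{i+1})$.
2. Set $W(B_i,A_{i-1})=\kappa\mu(B_i)=\kappa\mu(A_{i-1})$. Call these links *rare*.
3. Choose $W(A_0,A_0)$ and each $W(A_i,B_i)$ so that row $A_i$ sums to $\mu(A_i)$. Then choose $W(B_i,B_i)$ so that row $B_i$ sums to $\mu(B_i)$.

Rules 1 and 2 use at most an $L\gamma\le1/8$ fraction of row $A_i$. They use weight at most $6L^2\gamma<1$ in row $B_i$. Since $\mu(B_i)=\mu(A_i)+1$, rule 3 gives nonnegative weights. Let $M(t,t')=W(t,t')/\mu(t)$.

**Tree game.** An algorithm starts with a root of hidden type. Each query selects an existing node, of type $t$, and creates a new child with type drawn from $M(t,\cdot)$. The algorithm sees only whether the child is *marked*, meaning that it has type $A_0$. We prove the following lemma in Appendix A.

**Lemma 7.** *Consider an algorithm whose number of queries $q$ is bounded. For $1\le i\le L$, the TV distance between its transcripts with roots $A_i$ and $B_i$ is at most $(6\kappa/\gamma)^i\,\mathbb E_{B_i}[q]$.*

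*Proof of Theorem 4.* A record has a hidden type $t$, drawn proportionally to $\mu$, and a uniform label $y=\pm$. Independently at each pair, draw $t'\sim M(t,\cdot)$. The kind is the unordered set $\{(t,y),(t',y')\}$. Here $y'=-y$, unless $t=t'=A_0$, in which case $y'=y$. By symmetry of $W$, a record conditioned on a kind is equally likely to be either endpoint.

Type $A_L$ has probability $p=1/(3L+2)\ge1/(5L)$, and the $B$ types have total probability $(1-p)/2$. No kind contains $A$ types with different labels. A base classifier can therefore have two-mask correctness on all records of $A$ types. Hence $\mathrm{OPT}_{\det}\le(1-p)/2$. Fix a defense $\mathbb D$.

*Error on types other than $A_L$.* Let $Z$ be the number of pairs with a rare kind, divided by $N\kappa$. Given a masked image of a rare kind, the label is uniform. By Lemma 1, the conditional mean of $e_{\mathbb D}$ is then at least $1/2$. Summing over pairs gives $\mathbb E[e_{\mathbb D}Z]\ge(1-p)/2$.

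On type $A_L$, $Z=0$. On every other type, $N\kappa Z$ is binomial with parameters $N$ and $\kappa$, so $\mathbb E(Z-1)_+\le1/(2\sqrt{N\kappa})\le p/4$. Since $e_{\mathbb D}\ge e_{\mathbb D}Z-(Z-1)_+$, these types contribute at least $(1-p)/2-p/4$ to the robust error. This holds for every choice of injections.

*Error on type $A_L$.* Fix $e=\{1,2\}$. In experiment $\pm$, draw an image masked on $e$, conditioned on the kind $\{(A_L,\pm),(B_L,\mp)\}$. Complete it independently to $x^+$ and $x^-$, conditioned on labels $+$ and $-$. Give the defense the image $x'$ that takes position $1$ from $x^+$ and position $2$ from $x^-$. This is a valid attack on both completions. By Lemma 6, it can be sampled from their two records.

We simulate the ideal game with two trees whose roots have labels $+$ and $-$. The root types are $(A_L,B_L)$ in one experiment and $(B_L,A_L)$ in the other. Each record is attached to a node of its type and label. Each fresh name corresponds to the link from that node to a new child, whose label can be read from the marks. The initial shared name links the two roots. To draw a record conditioned on a name, we pick a uniform endpoint of its link. Unconditioned draws and their descendants are simulated privately.

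The simulation uses at most $(Q+2)N$ tree queries. Changing one root at a time, Lemma 7 bounds the TV distance by $2N^{-L/2}(Q+2)N\le1/10$. For a large alphabet, the real experiments are thus within $1/8$, on average over the injections. Therefore

$$\Pr\nolimits_+[\mathbb D(x')\ne+]+\Pr\nolimits_-[\mathbb D(x')\ne-]\ge7/8.$$

Since $M(A_L,B_L)\ge7/8$, type $A_L$ contributes at least $p\cdot\frac78\cdot\frac7{16}>3p/8$ on average.

Some choice of injections then gives robust error at least $(1-p)/2+p/8\ge\mathrm{OPT}_{\det}+1/(40L)$. ∎

## 5 Discussion

### 5.1 Multiple Patch Shapes and Multiple Patches

Theorem 2 assumes nothing about the regions, so it covers any finite family of shapes. For a fixed number of patches, we apply it to the family of their unions, and the cost remains polynomial. One may also use a smaller covering set of larger masks, as in [17]. The benchmark then becomes the optimal error against patches as large as those masks.

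### 5.2 Limitation and Future Work

**Efficiency.** Our proof gives a constant $c$ of order $10^5$, and we report no experiments. A practical method might fit the samplers of Section 3.3 with trained models. We do not analyze that approach.

**Quality of the inpainter.** The bound is useful only when $\beta$ is small compared with $1/Q$. We do not claim that current generative models meet this condition.

**Scope of the lower bounds.** Our hard instances use large alphabets and are not natural images. Small alphabets or structured distributions may allow better results. For $k>2$, Theorem 3 limits certified accuracy. It leaves open whether an uncertified defense can achieve a better ratio.

## 6 Related Work

### 6.1 Adversarial Patch Defenses

Early certified defenses use bound propagation [5], voting over small image regions [12], or small receptive fields [16]. Double masking and its certificate are due to Xiang et al. [17]. Saha et al. [14] improve its accuracy empirically by training on difficult masks. Yatsura et al. [18] inpaint masked images for certified segmentation. These works give no approximation guarantee relative to the optimal defense. Ahmadi et al. [1] apply the reweighting method of Feige, Mansour, and Schapire [8] to masks. They obtain twice the best two-mask error in a given hypothesis class, plus an additive term.

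### 6.2 Optimal Robust Classification

Bhagoji et al. [3] and Dai et al. [7] characterize optimal robust error through optimal transport and conflict graphs. Theorem 1 is a short consequence of this viewpoint and Fact 1. Feige et al. [8, 9] study near-optimal inference from corrupted inputs, and [8] connects it to local algorithms for vertex cover. Their setting is the closest to ours, but it enumerates the inputs related by a corruption. We only sample, and our cost does not depend on the number of patch contents or completions.

### 6.3 Local Algorithms and Exact Sampling

For unweighted graphs of maximum degree $\Delta$, Yoshida et al. [19] estimate the maximum matching size with $\Delta^{O(1/\varepsilon^2)}$ queries. Cohen and Roghani [6] recently obtained $\Delta^{O(1/\varepsilon)}$ for bipartite graphs, matching the lower bound of [2]. Our exponent has the same order, for a problem with unknown weights, unbounded degree, and any number of classes. The layers, rare links, and tree game in Section 4.3 follow [2]. We give a separate analysis, since we need a statement about classifiers and inpainting queries.

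Weighting the defender's regularizer by the attacker's mass, which underlies (1) and (3), is inspired by Sherman's area convexity [15]. Computing with coins in place of numbers is the idea of Bernoulli factories [11]. Representing a nonlinear evolution by rare branching goes back at least to McKean [13]. Favoring one class to save a factor $1-1/k$ follows Hochbaum's rounding for vertex cover in $k$-colored graphs [10].

## 7 Conclusion

Given a sufficiently accurate inpainter, double masking achieves expected certified error at most $(2-2/k+\varepsilon)\mathrm{OPT}+\delta$ on every distribution, at polynomial cost for fixed $\varepsilon$. Over large alphabets, the ratio is optimal for certified defenses, and the order of the exponent is optimal for two classes. Approximately optimal certified patch robustness therefore reduces to modeling clean images.

## Appendix A: Analysis of the Tree Game

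We prove Lemma 7 by induction on $i$. By conditioning on its coins, we may assume that the algorithm is deterministic. We sample the infinite tree in advance, with a sequence of children at every node. Write $\rho_i=(6\kappa/\gamma)^i$.

Define a *reference tree* whose root has a new unmarked type $*$. A child of a $*$ node has type $B_j$ with probability $\gamma$ for each $1\le j<i$, and type $*$ otherwise. Nodes of ordinary types follow $M$. Let $\mathbb P_t$ denote the law of the transcript with root type $t$.

**Step 1: comparison with the reference tree.** We show that, for $t\in\{A_i,B_i\}$ and every algorithm,

$$\mathrm{TV}(\mathbb P_t,\mathbb P_*)\le\frac{\rho_i}6\,\mathbb E_*[q]. \tag{5}$$

For $i=1$, the reference tree has no marks. In the real tree, a query at an unmarked node produces a mark with probability at most $\kappa\le\rho_1/6$. A union bound along the unmarked transcript gives (5).

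Let $i\ge2$. Call a node *high* if it and all its ancestors have level at least $i$. A *rare exit* is a child of type $A_{i-1}$ of a high node. Its parent must have type $B_i$. Form a modified tree in which each rare exit has type $B_{i-1}$, with a subtree drawn accordingly. In the modified tree, a child of any high node has type $B_j$ with probability exactly $\gamma$ for each $1\le j<i$, and is high otherwise. So its transcript has law $\mathbb P_*$.

Condition on the locations of the rare exits and on everything outside their subtrees. These subtrees are independent. They have roots $A_{i-1}$ in the real tree and $B_{i-1}$ in the modified tree. The likelihood ratio of a transcript, real to modified, is therefore a product $\prod_v\Lambda_v$ over the rare exits $v$. The conditional TV distance is

$$\mathbb E_{\rm mod}\Big(1-\prod_v\Lambda_v\Big)_+\le\sum_v\mathbb E_{\rm mod}(1-\Lambda_v)_+ .$$

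The term for $v$ is the TV distance caused by switching only that subtree. Conditioning on the other subtrees gives an algorithm on a single tree. By induction, the term is at most $\rho_{i-1}$ times the expected number of queries inside that subtree.

Hence $\mathrm{TV}(\mathbb P_t,\mathbb P_*)\le\rho_{i-1}\mathbb E_{\rm mod}[q_{\rm rare}]$, where $q_{\rm rare}$ counts the queries inside subtrees of rare exits.

Now condition instead on all the *types* in the modified tree. These determine the whole execution. Each child of type $B_{i-1}$ of a high node is a rare exit with conditional probability at most $\kappa/\gamma$. Thus $\mathbb E_{\rm mod}[q_{\rm rare}]\le(\kappa/\gamma)\mathbb E_*[q]$, which proves (5).

**Step 2: changing the measure of the cost.** Truncate the algorithm as soon as its current transcript is less than half as likely under $B_i$ as under $*$. Let $q'$ be the truncated number of queries. Every query is made at a transcript that is at most twice as likely under $*$ as under $B_i$. So $\mathbb E_*[q']\le2\,\mathbb E_{B_i}[q]$.

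Put $\eta=\frac{\rho_i}3\mathbb E_{B_i}[q]$. By (5), the truncated transcripts with roots $A_i$ and $B_i$ are each within $\eta$ of the reference transcript. They are therefore within $2\eta$ of each other.

Let $\mathcal T$ be the event that truncation occurs. Since $\mathbb P_*(\mathcal T)\ge2\,\mathbb P_{B_i}(\mathcal T)$, we have

$$\mathbb P_{B_i}(\mathcal T)\le\mathbb P_*(\mathcal T)-\mathbb P_{B_i}(\mathcal T)\le\eta.$$

The TV distance of the full transcripts is the sum of $(\mathbb P_{B_i}-\mathbb P_{A_i})_+$ over them. Transcripts outside $\mathcal T$ contribute at most $2\eta$, and those in $\mathcal T$ contribute at most $\eta$. The total is at most $3\eta=\rho_i\,\mathbb E_{B_i}[q]$. ∎
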